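# An oracle lower bound for linear optimization with almost binary solutions and for discounted Markov decision problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chubanov gave a strongly polynomial algorithm, based on projections, for linear programs $\min\{c^Tx : Ax=b,\ x\ge \mathbf 0\}$ having an optimal solution whose nonzero components lie in known intervals of at most exponential relative width. We determine how many linear systems have to be solved for such problems in an oracle model. The data are real, the algorithm is a randomized real-number machine with no time limit, and it accesses $A$ through an oracle that solves any square linear system in $x$, $Ax$, $y$, and $A^Ty$.

For $n$ variables, $\Theta(n)$ calls are necessary and sufficient even if the intervals are $[1,1+\nu]$, for any $\nu>0$. For $\nu=0$ one call suffices. The lower bound also holds for discounted Markov decision problems with two actions per state. Hence, for two actions and a fixed discount factor, Howard's policy iteration is optimal in this model up to a constant factor. The bound persists if the transition probabilities are known in advance up to an arbitrarily small error $\sigma>0$. For $m$ states, two actions, a fixed discount factor, and $\sigma\le 1/m$, we also determine the order of the number of calls needed for any given accuracy.

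**Keywords:** Linear programming, Markov decision problem, oracle complexity, lower bound.

## 1 Introduction

In this paper we prove a lower bound on the number of linear systems needed to solve a linear program whose optimal solution is almost a 0-1 vector.

Chubanov [6] showed that a problem in the standard form is solvable in strongly polynomial time if some optimal solution has all components in $\{0\}\cup[\alpha_j,\alpha_j2^{p(n)}]$, where the values $\alpha_j$ and the polynomial $p$ are known. His two main examples are problems with 0-1 optimal solutions and the Markov decision problem (MDP) with a fixed discount factor. His algorithm uses orthogonal projections in rescaled coordinates and finds the zero components gradually. In this respect it resembles the algorithms of Tardos [18], Vavasis and Ye [19], and Ye [21].

Interior-point methods need only $O(\sqrt n)$ linear systems per bit of accuracy [15]. One could therefore hope that $o(n)$ systems suffice when the intervals are short. We show that they do not. We allow an oracle that performs, in one call, a projection in any metric, a Newton step, a basis solve, a policy evaluation, or a matrix-vector product. Our results for randomized real-number algorithms with this oracle are as follows.

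1. For every $\nu>0$, it takes $\Omega(n)$ calls to distinguish an infeasible system $Ax=b,\ x\ge\mathbf 0$ from one with a solution in $(\{0\}\cup[1,1+\nu])^n$ (Theorem 3.3). In contrast, one call suffices for $\nu=0$, and $O(\sqrt n)$ calls suffice if there is a solution in $[1,2]^n$.
2. For an MDP with $m$ states, two actions per state, and any discount factor, it takes $\Omega(m)$ calls to find an optimal action in a single prescribed state (Theorem 3.2). This holds in every neighborhood of every substochastic transition matrix. Thus it does not help to know the matrix to any precision fixed in advance.
3. Suppose that the discount factor is fixed and the transition probabilities of this MDP are known up to an error $\sigma\le1/m$. Then accuracy $\delta$ takes $\Theta(\min\{m,\log(1/\delta)/\log(1/\sigma)\})$ calls, up to an additive constant (Corollary 3.2). Matrix-vector products and one final solve attain this bound.

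Chubanov asked whether the barrier method can be modified to solve his class in strongly polynomial time. Our results show that any modification that uses $A$ only in linear systems and products must make $\Omega(n)$ such steps.

We count calls, not arithmetic operations. Our bounds say nothing about the running time of methods that work with all the exact entries of $A$, such as the strongly polynomial algorithm for general linear programs announced in [24]. Real data are also essential, since a rational matrix of known size can be decoded from one exact product.

The closest published lower bounds that we know are of two kinds.

The first kind restricts the algorithm. Path-following methods can need exponentially many steps [1], also on MDPs whose discount factor is part of the input [23]. Howard's policy iteration can need a linear number of iterations for a fixed discount factor; see Hansen [12]. For upper bounds in that case, see Ye [22], Scherrer [16], and Graur, Sidford, and Tu [11].

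The second kind allows only matrix-vector products. Braverman et al. [5] and Dereziński, Epperly, and Meyer [7] proved such bounds for linear equations, which take a single call in our model. Diakonikolas and Kornowski [8] treat packing and covering problems, and Goyal and Grand-Clément [10] treat a class of first-order methods for the MDP.

As in many oracle lower bounds (see Woodworth and Srebro [20]), we hide a chain of which each call uncovers only a few links. The difficulty is that the algorithm may choose arbitrarily ill-conditioned systems, whose answers react strongly to tiny changes of the data. We therefore move the instance along straight lines on which the answers do not change at all. A polynomial inequality for the Jacobian then shows that this motion almost preserves probability. That straight-line motions have polynomial Jacobians is familiar from optimal transport; see McCann [13].

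Section 2 defines the problems and the oracle, gives the upper bounds, and collects some tools. Section 3 proves the lower bounds.

## 2 Formulation of the problem and preliminaries

We write $\mathbf e_j$ for unit vectors and $\mathbf 1$ for the all-one vector. The symbol $\|\cdot\|$ means the Euclidean norm or the induced operator norm. The restriction of a vector $w$ to an index set $J$ is $w_J$. We make no attempt to optimize constants.

### 2.1 Formulation of the problem

Consider $\min\{c^Tx : Ax=b,\ x\ge\mathbf 0\}$, where $A$ is a real $m\times n$ matrix of rank $m$. For $0\le\nu\le1$, the following is a special case of the condition in [6]:

$(\mathrm I_\nu)$ Some optimal solution belongs to $(\{0\}\cup[1,1+\nu])^n$.

A feasible solution is *$\delta$-optimal* if its value exceeds the optimal value by at most $\delta$.

The MDP with $m$ states, two actions per state, and discount factor $\gamma\in(0,1)$ is the case
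$$n=2m,\qquad A=(I\,|\,I)-\gamma P,\qquad b=\mathbf 1,\qquad \|c\|_\infty\le1 .$$
Columns $i$ and $m+i$ are the actions of state $i$. The matrix $P$ is *substochastic*: it is nonnegative and its column sums are at most 1. The missing probability leads to an absorbing state of zero cost.

Every feasible $x$ satisfies
$$x_i+x_{m+i}\ge1\quad(i=1,\dots,m),\qquad \|x\|_1\le \frac m{1-\gamma}. \tag{2.1}$$
The vertices correspond to *policies*, that is, to choices of one action in each state.

For a substochastic $P^0$ and $0<\sigma\le1$, let $\mathcal M(P^0,\sigma)$ be the class of these MDPs in which every column of $P-P^0$ has 1-norm at most $\sigma$. An algorithm for this class knows $P^0$, $\sigma$, and $\gamma$.

### 2.2 The oracle

The algorithm is given $b$ and $c$, but not $A$. In a *call*, it chooses matrices $M_1,\dots,M_4$ and a vector $f$, each with $n+m$ rows. They define the square system
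$$M_1x+M_2Ax+M_3y+M_4A^Ty=f,\qquad x\in\mathbb R^n,\ y\in\mathbb R^m. \tag{2.2}$$
If the system is nonsingular, the oracle answers $(x,Ax,y,A^Ty)$. Otherwise it answers "singular".

Between calls, the algorithm may perform any finite number of arithmetic operations, comparisons, and other semialgebraic operations, such as taking roots. It may use real constants and random numbers. It *solves a class with $k$ calls* if, on every instance of the class, it is correct with probability at least $2/3$ and makes at most $k$ calls in expectation.

**Lemma 2.1** *A square system of the form (2.2) with additional unknowns, whose coefficients are known, can be solved by one call.*

**Proof.** If the columns of the additional unknowns are dependent, the system is singular. Otherwise, row operations eliminate these unknowns and leave a system (2.2). ∎

Products are obtained by prescribing $x$ and $y$. A policy $B$ is evaluated, together with all reduced costs, by the system $x=\mathbf 0$, $(A^Ty)_B=c_B$. The system
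$$W(x-x^0)+A^Ty=\mathbf 0,\qquad Ax=b$$
gives a projection in the metric $W$, or a Newton step. By Lemma 2.1 we may add equations $x_j=0$ and $c^Tx=\xi$ with their multipliers, as the algorithm in [6] requires.

Lemma 2.1 also lets us write the absorbing state into the linear program, as in Ye's formulation [21]. This adds a known column and the row $(1-\gamma)\mathbf 1^T-\mathbf 1^TA$. If $y_0$ is the new dual unknown, then $A^T$ is applied only to $y-y_0\mathbf 1$. So a call for the enlarged matrix costs one call for $A$.

### 2.3 Upper bounds

The bounds in this subsection follow from known methods. We include them to show in what sense the lower bounds are tight.

**Theorem 2.1**

*(a) Every linear program can be solved with $m$ calls.*

*(b) A problem with $(\mathrm I_0)$ can be solved with one call.*

*(c) If $Ax=b$ has a solution in $[1,2]^n$, then a nonnegative solution can be found with $O(\sqrt n)$ calls.*

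**Proof.** (a) The products $A^T\mathbf e_i$ reveal $A$.

(b) Draw $y$ uniformly from $\{1,\dots,2^{n+2}\}^m$ and ask for $A^Ty$. With probability at least $3/4$, the equation $y^TAx=y^Tb$ has the same 0-1 solutions as $Ax=b$. Enumerate them and return the best one.

(c) Minimize $\frac12\operatorname{dist}(x,\{x' : Ax'=b\})^2$ over $[1,2]^n$. The gradient is 1-Lipschitz and costs one projection. After $k$ steps from $x^0$, the accelerated projected gradient method has error at most $2\|x^0-x^*\|^2/(k+1)^2$ [2]. Starting from the center of the box, we reach distance at most 1 in $\lceil\sqrt n\rceil$ steps. The projection of the last iterate is then nonnegative. ∎

**Theorem 2.2** *For fixed $\gamma$, $\sigma\le1/m$, and $0<\delta<1$, a $\delta$-optimal solution of a problem in $\mathcal M(P^0,\sigma)$ can be found with $O(1+\log(1/\delta)/\log(1/\sigma))$ calls.*

**Proof.** By Theorem 2.1(a) we may assume that $m$ is large. We use the iteration of Rakhsha et al. [14]. Put $v^0=\mathbf 0$, and let $v^{t+1}$ be the optimal value vector of the MDP with transitions $P^0$ and costs $c+\gamma(P-P^0)^Tv^t$. Each step costs one product.

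The true value vector $v^*$ is a fixed point. Optimal values are $1/(1-\gamma)$-Lipschitz in the costs in the maximum norm. Hence
$$\|v^{t+1}-v^*\|_\infty\le\frac{\gamma\sigma}{1-\gamma}\|v^t-v^*\|_\infty\le\sqrt\sigma\,\|v^t-v^*\|_\infty .$$
A greedy policy for $v^t$ loses at most $2\gamma\|v^t-v^*\|_\infty/(1-\gamma)$ in each state [17]. So its vertex is $\delta$-optimal after $O(\log(m/\delta)/\log(1/\sigma))$ steps. Two more calls give the policy and the vertex. ∎

### 2.4 Generic inputs

A *test with $k$ calls* is a deterministic algorithm that, on every input $(c,A)$, performs a bounded number of steps, makes exactly $k$ calls, and then accepts or rejects. The answers it receives are semialgebraic functions of the input.

We use two standard facts [3]. The boundary of a semialgebraic set has measure zero. A semialgebraic function is continuously differentiable on an open subset of its domain whose complement in the domain has measure zero.

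Fix a test. An input is *generic* if the set of indices of the singular calls is constant in a neighborhood of that input. Almost every input is generic.

Let $(x_i,Ax_i,y_i,A^Ty_i)$ denote answer $i$. For a singular call we put $x_i=\mathbf 0$ and $y_i=\mathbf 0$. A matrix $A'$ is *$t$-consistent* with $(c,A)$ if
$$A'x_i=Ax_i,\qquad A'^Ty_i=A^Ty_i\qquad(i=1,\dots,t).$$

**Lemma 2.2** *Let $(c,A)$ and $(c,A')$ be generic, and let $A'$ be $t$-consistent with $(c,A)$. Then the first $t$ answers on these inputs coincide. If $t<k$, then call $t+1$ is singular on both inputs or on neither.*

**Proof.** First observe that an $i$-consistent matrix that has the same singular calls among the first $i$ also gives the same first $i$ answers. Indeed, by induction the same calls are made, and each old solution solves the new system.

We now show by induction on $i\le\min\{t+1,k\}$ that call $i$ is singular on both inputs or on neither. By the observation, the first $i-1$ answers coincide. Let $\mathcal A$ be the affine space of matrices consistent with these answers. It contains $A$ and $A'$.

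Suppose that call $i$ is singular for one of these two matrices. By genericity and the observation, the same call is made, and is singular, for all nearby matrices in $\mathcal A$. Its determinant is a polynomial, so it vanishes on all of $\mathcal A$. ∎

### 2.5 Spread matrices

From now on $n=2m$, and $m\ge m_0$ for a sufficiently large absolute constant $m_0$. Fix a matrix $A^0\in[-1,1]^{m\times n}$ and a number $0<\theta\le1/m$. Let
$$A=A^0-\theta U,$$
where $U$ is uniform on $[0,1]^{m\times n}$. Then $\|(A\,|\,{-I})\|=\|(I\,|\,A^T)\|\le2m$.

Let $G(A)=\{(x,Ax):x\in\mathbb R^n\}\subset\mathbb R^{3m}$. An index $j$ is *large* for $w\in\mathbb R^{3m}$ if $|w_j|\ge\theta^7\|w\|$. The matrix $A$ is *spread* if every $w\in G(A)$ has at least $0.9m$ large indices.

**Lemma 2.3** *The matrix $A$ is spread with probability at least $1-\theta^{20}$.*

**Proof.** Put $\bar A=(A\,|\,{-I})$, so that $G(A)=\ker\bar A$. Let $S$ be a set of $\lceil0.9m\rceil$ columns of $\bar A$. Form a matrix $B$ from the columns of $A$ in $S$, deleting the rows that correspond to the columns of $-I$ in $S$.

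Fix a column of $B$ and condition on the others. Their span $L$ has codimension at least $m/10$. Choosing a minor of maximum absolute value in a basis matrix of $L$, we find $\dim L$ coordinates such that, on $L$, each remaining coordinate is a combination of them with coefficients in $[-1,1]$.

If the fixed column is within $\theta^3$ of $L$, then each of its remaining entries is within $m\theta^3\le\theta^2$ of a value determined by its chosen entries. This has probability at most $(2\theta)^{m/10}$. Since $8^mm(2\theta)^{m/10}\le\theta^{20}$, we may assume that it happens for no $S$ and no column.

Then $\|x\|\le\sqrt m\,\theta^{-3}\|Bx\|$ for all $x$. Let $w=(x,y)$ be supported on $S$. We have $\|Bx\|\le\|\bar Aw\|$ and $\|y\|\le\|\bar Aw\|+2m\|x\|$. Therefore
$$\|w\|\le4m^{3/2}\theta^{-3}\|\bar Aw\|.$$

Now let $w\in\ker\bar A$, and let $S$ index its components of largest absolute value. The last inequality gives $\|w_S\|\le8m^{5/2}\theta^{-3}\|w_{S^c}\|$. Thus
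$$\|w\|\le16m^3\theta^{-3}\min_{j\in S}|w_j|\le\theta^{-7}\min_{j\in S}|w_j|.\qquad∎$$

### 2.6 Two analytic facts

Let $\Phi$ be a continuously differentiable map from an open subset of $\mathbb R^N$ to $\mathbb R^N$, and let $F$ be a measurable subset of its domain. The area formula [9] states that
$$\int_F|\det D\Phi|=\int_{\mathbb R^N}\#\{\omega\in F:\Phi(\omega)=\omega'\}\,d\omega'. \tag{2.3}$$

Let $\psi$ be a polynomial of degree at most $d$, and let $L\ge1$. Then
$$|\psi(1)-\psi(0)|\le\frac{(d+1)^4}{L}\cdot\frac1{2L}\int_{-L}^L|\psi(u)|\,du. \tag{2.4}$$
Indeed, expansion in Legendre polynomials bounds $\max|\psi|$ on $[-L,L]$ by $\sum_{i=0}^d(2i+1)=(d+1)^2$ times the mean of $|\psi|$. Markov's inequality [4] gives $\max|\psi'|\le d^2\max|\psi|/L$ on this interval.

## 3 Lower bound for linear optimization

### 3.1 Basic idea

Fix an integer $R$ with $2\le R\le m/100$, and put
$$\varepsilon=\theta^{120},\qquad\eta=\varepsilon^{R+1}.$$

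Choose $R$ distinct states from $\{1,\dots,m-1\}$, uniformly and in random order. For each chosen state $i$, choose one of the indices $i$, $m+i$, $2m+i$ uniformly. This gives a *chain* $j_1,\dots,j_R$. Write $J_r=\{j_1,\dots,j_r\}$.

Given all other members of the chain, $j_i$ is uniform on all but $3R$ of the $3m$ indices. Since $(0.9m-3R)/(3m)\ge1/4$, we have the following property.

(II) Conditionally on any other members of the chain, $j_i$ belongs to a given set of at least $0.9m$ indices with probability at least $1/4$.

Independently, draw $\xi_1,\dots,\xi_R$ uniformly from $[1,2]$, draw $\zeta$ uniformly from $[0,1]^n$, and draw $A$ as in Section 2.5. Define $s\in\mathbb R^n$, $v\in\mathbb R^m$, and the cost vector $c$ by
$$(s,v)=(\eta\zeta,\tfrac12\mathbf e_1)+\sum_{i=1}^R\varepsilon^i\xi_i\mathbf e_{j_i},\qquad c=s+A^Tv. \tag{3.1}$$
Thus $v$ plays the role of a dual solution, and $s\ge\mathbf 0$ is a vector of reduced costs of many different magnitudes. Outside the chain, $s_j\le\eta$.

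Fix a test with $k\le R$ calls. After $t$ calls it knows the spaces
$$X_t=\operatorname{span}\{(x_i,Ax_i):i\le t\}\subseteq G(A),\qquad Y_t=\operatorname{span}\{y_i:i\le t\}.$$
For a subspace $X\subseteq\mathbb R^{3m}$, let $\kappa(X,J)$ be the minimum of $\|w_J\|$ over unit vectors $w\in X$. Put $\kappa(\{\mathbf 0\},J)=1$. We measure the progress of the test by
$$\rho_t=\operatorname{dist}(v,Y_t),\qquad\kappa_t(r)=\kappa(X_t,J_r).$$
The instance is *$(t,r)$-regular* if
$$\rho_t\ge\varepsilon^r\qquad\text{and}\qquad\kappa_t(r)\ge\theta^{54}.$$

In a regular instance, the terms of (3.1) with $i>r$ can be changed without affecting what the test has seen. The second inequality lets us correct the first $r$ terms so that the total change is orthogonal to $X_t$. The first inequality then lets us restore $c$ by a small change of $A$ of rank one.

Consequently the later members of the chain are still random to the test. We will show that, on average, a constant number of them restore regularity after the next call. So $\Omega(R)$ calls are needed to reach the end of the chain.

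### 3.2 Changing the end of the chain

Fix $t\le k$, $1\le r<R$, and the indices $j_1,\dots,j_r$. Replace the sum over $i>r$ in (3.1) by a fixed vector $g\in\mathbb R^{3m}$, called the *tail*. The input is then a function of the parameter point
$$\omega=(U,\xi_1,\dots,\xi_r,\zeta),$$
which is uniform on a unit cube $\Omega$ of dimension $N\le3m^2$.

The same formulas define an input for every $\omega\in\mathbb R^N$. For fixed $\xi$, the map $(U,\zeta)\mapsto(c,A)$ is an affine bijection. So, for each tail, almost every $\omega\in\mathbb R^N$ gives a generic input.

Let $g'$ be another tail with $\|g'-g\|\le5\varepsilon^{r+1}$. Let $\omega\in\Omega$ be $(t,r)$-regular for the tail $g$. Let $z$ be the shortest vector supported on $J_r$ such that
$$\Delta=(\Delta_s,\Delta_v)=g'-g+z$$
is orthogonal to $X_t$. Projection from $\mathbb R^{J_r}$ to $X_t$ is the adjoint of restriction from $X_t$ to $J_r$. Hence $z$ exists and $\|z\|\le\theta^{-54}\|g'-g\|$, so
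$$\|z\|,\ \|\Delta\|\le\theta^{65}\varepsilon^r\le\theta^{65}\rho_t. \tag{3.2}$$
Note that $\Delta$ is the image of $g'-g$ under a linear map that depends only on $X_t$ and $J_r$.

Let $p$ be the normalized component of $v$ orthogonal to $Y_t$, so that $p^Tv=\rho_t$. Let $q=\Delta_s+A^T\Delta_v$. For $|u|\le\theta^{-30}$ put
$$A_u=A-\frac{u\,pq^T}{p^T(v+u\Delta_v)},\qquad\xi_{u,i}=\xi_i+u\,\varepsilon^{-i}z_{j_i}\quad(i\le r). \tag{3.3}$$
These values and the unchanged $\zeta$ define a parameter point $\Phi_u(\omega)$. We always interpret it with the tail $g+u(g'-g)$. By (3.2),
$$\|A_u-A\|\le|u|\theta^{63},\qquad\|\Phi_u(\omega)-\omega\|_\infty\le|u|\theta^{62}. \tag{3.4}$$

At the new point, $(s,v)$ is replaced by $(s,v)+u\Delta$. The new cost vector is
$$s+u\Delta_s+A^T(v+u\Delta_v)-uq=c.$$
For $i\le t$ we have $q^Tx_i=\Delta^T(x_i,Ax_i)=0$ and $p^Ty_i=0$, so $A_u$ is $t$-consistent. By Lemma 2.2, *the cost vector and the first $t$ answers are unchanged whenever both inputs are generic.*

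**Lemma 3.1** *For every measurable set $F\subseteq\Omega$ of $(t,r)$-regular points, $\Phi_1(F)$ contains a measurable set of volume at least $\operatorname{vol}F-\theta^{17}$.*

**Proof.** The regular set and the functions $z,p,q,\rho_t$ are semialgebraic. After removing a null set, we may assume that all points of $F$ are generic and that these functions are continuously differentiable on an open set containing $F$.

We first show that a generic point has at most one preimage in $F$ under $\Phi_u$. The image determines the first $t$ answers of any preimage. It therefore determines $X_t$, $Y_t$, $z$, and $\Delta$, and then $\xi$, $\zeta$, $v$, and $p$. With $\pi=p^T(v+u\Delta_v)$ we have
$$A_u=\Big(I-\frac u\pi\,p\Delta_v^T\Big)A-\frac u\pi\,p\Delta_s^T .$$
The matrix in parentheses has determinant $\rho_t/\pi\ne0$. So $A$ is determined as well.

By (3.4), $\Phi_u(F)$ lies in a cube of volume $(1+2\theta^{32})^N\le2$. Thus (2.3) gives
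$$\int_F|\det D\Phi_u|=\operatorname{vol}\Phi_u(F)\le2\qquad\text{for all }|u|\le\theta^{-30}. \tag{3.5}$$

Put $\beta(\omega)=p^T\Delta_v/\rho_t$, so that $|\beta|\le\theta^{65}$. Each component of $\Phi_u(\omega)-\omega$ is a function of $\omega$ multiplied by $u$ or by $u/(1+u\beta)$. Hence every entry of $(1+u\beta)^2D\Phi_u(\omega)$ is a polynomial in $u$ of degree at most 3. It follows that
$$\psi_\omega(u)=(1+u\beta)^{2N}\det D\Phi_u(\omega)$$
is a polynomial of degree at most $3N$, with $\psi_\omega(0)=1$.

For $|u|\le\theta^{-30}$ we have $(1+u\beta)^{2N}\le2$, so $\int_F|\psi_\omega(u)|\,d\omega\le4$ by (3.5). Apply (2.4) with $L=\theta^{-30}$ and integrate over $F$. Since $3N+1\le\theta^{-3}$, we get
$$\int_F|\psi_\omega(1)-1|\,d\omega\le4\theta^{18}.$$
Finally, $(1+\beta)^{2N}\le1+\theta^{60}$. Therefore
$$\operatorname{vol}F-4\theta^{18}\le(1+\theta^{60})\operatorname{vol}\Phi_1(F)\le\operatorname{vol}\Phi_1(F)+2\theta^{60}.\qquad∎$$

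Call the image $\Phi_1(\omega)$ *proper* if it lies in $\Omega$ and is generic. Nongeneric images form a null set, so by Lemma 3.1 their preimages have volume at most $\theta^{17}$. By (3.4), the points that leave $\Omega$ have volume at most $2N\theta^{62}$. Hence
$$\operatorname{vol}\{\omega\text{ regular}:\Phi_1(\omega)\text{ is not proper}\}\le2\theta^{17}. \tag{3.6}$$

We next put Lemma 3.1 in probabilistic form. A small change of $\rho_i$ could cross a fixed threshold, so we randomize the thresholds. Draw an independent $\tau$ uniformly from $[0,1]$ and define
$$a_i=\lceil\tau+\log\rho_i/\log\varepsilon\rceil,$$
with $a_i=\infty$ if $\rho_i=0$. Then $\rho_i\ge\varepsilon^{a_i}$. Moreover, for an integer $h$, the inequality $\rho_i\ge\varepsilon^h$ implies $a_i\le h+1$.

A *sample* consists of $\tau$ and all the random variables of Section 3.1. Its *$(t,r)$-history* consists of $c$, the first $t$ answers, $j_1,\dots,j_r$, and $a_1,\dots,a_t$.

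Let $r+\ell\le R$. To *resample $\ell$ terms* of a $(t,r)$-regular sample, draw new pairs $(j'_i,\xi'_i)$, $r<i\le r+\ell$, from their conditional distribution given all the other pairs. The old and new tails satisfy $\|g'-g\|\le5\varepsilon^{r+1}$. Apply $\Phi_1$ and keep $\tau$. We call the result the *new sample*.

**Lemma 3.2** *Let $\mathcal E$ be an event that is determined by the $(t,r)$-history and implies $(t,r)$-regularity. Let $\mathcal B$ be any event. Suppose that, for each generic sample in $\mathcal E$ with a spread matrix, resampling $\ell$ terms gives a proper sample in $\mathcal B$ with probability at most $\lambda$. Then*
$$\Pr(\mathcal E\cap\mathcal B)\le\lambda\Pr(\mathcal E)+\theta^{16}.$$

**Proof.** We may assume $\lambda\le1$. Let $\mu$ be the probability that the old sample is regular and the new one is a proper sample in $\mathcal E\setminus\mathcal B$.

Condition on $\tau$, on $j_1,\dots,j_r$, and on all old and new pairs with index greater than $r$. The parameter point remains uniform on $\Omega$. Apply Lemma 3.1 to the points mapped into $\mathcal E\setminus\mathcal B$, and average. Given $j_1,\dots,j_r$, the new pairs have the same distribution as the old ones. So
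$$\mu\le\Pr(\mathcal E\setminus\mathcal B)+\theta^{17}.$$

If the old sample is generic and the new one is proper, their histories can differ only in the numbers $a_i$. For $i\le t$ we have $\rho_i\ge\rho_t$, so by (3.2) the relative change of $\rho_i$ is at most $\theta^{65}$. The map $\Phi_1$ does not depend on $\tau$. Hence some $a_i$ changes with probability at most $2t\theta^{65}$.

Together with (3.6), Lemma 2.3, and the hypothesis, this gives
$$\mu\ge(1-\lambda)\Pr(\mathcal E)-2\theta^{17}-\theta^{20}-2t\theta^{65}.$$
The two bounds on $\mu$ imply the lemma. ∎

### 3.3 The effect of one call

The following lemma shows that a few random indices compensate for one additional dimension. The new vector is allowed to depend on these indices.

**Lemma 3.3** *Let $A$ be spread, let $X\subseteq G(A)$ be a subspace with $\kappa(X,J)>0$, and let $1\le\ell\le R$. Let $j'_1,\dots,j'_\ell$ be random indices with property (II), and let $\xi'_1,\dots,\xi'_\ell$ be uniform on $[1,2]$, independent of each other and of the indices. Let*
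$$w=w_0+\sum_{i=1}^\ell\xi'_i\,w_i(j'_i),$$
*where $w_0$ and all $w_i(j)$ are fixed vectors in $G(A)$. Put $J'=J\cup\{j'_1,\dots,j'_\ell\}$. Then*
$$\kappa(X+\operatorname{span}\{w\},J')\ge\theta^{15}\kappa(X,J),$$
*except with probability at most $(\ell+1)(3/4)^{\ell-1}+2\theta^6$.*

**Proof.** Subtract from each of $w_0$ and $w_i(j)$ a vector of $X$, so that its restriction to $J$ becomes orthogonal to the restrictions of all vectors of $X$. This does not change $X+\operatorname{span}\{w\}$. Write $w_i$ for $w_i(j'_i)$.

Each of $w_0,\dots,w_\ell$ depends on at most one of the random indices. By (II), except with probability $(\ell+1)(3/4)^{\ell-1}$, each of them has a large index among $j'_1,\dots,j'_\ell$. Fix indices for which this holds.

Let $M=\max_i\|w_i\|$. We may assume $M>0$. Let $j\in J'$ be large for a vector attaining the maximum. The component $\mathbf e_j^Tw$ is an affine function of $\xi'$, and there are two cases.

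1. Some $\xi'_i$ has a coefficient of absolute value at least $\theta^7M/(4\ell)$. Then $|\mathbf e_j^Tw|\ge\theta^{13}M/(4\ell)$, except with probability $2\theta^6$.
2. There is no such coefficient. Then the constant term has absolute value at least $\theta^7M$, and so $|\mathbf e_j^Tw|\ge\theta^7M/2$.

Since $\|w\|\le3\ell M$, in both cases $|\mathbf e_j^Tw|\ge\alpha\|w\|$ with $\alpha=\theta^{13}/(12\ell^2)$.

Consider $h=h^0+aw$ with $h^0\in X$. By orthogonality, $\|h_J\|\ge\kappa(X,J)\|h^0\|$. Also $\alpha\|aw\|\le|h_j|+\|h^0\|$. Hence
$$\|h\|\le\frac{3\|h_{J'}\|}{\alpha\,\kappa(X,J)}.$$
Since $6\ell\le m\le1/\theta$, we have $\alpha/3\ge\theta^{15}$. ∎

**Lemma 3.4** *Let $t<k$, $\ell\ge1$, and $r+3\ell\le R$. Consider a generic sample with a spread matrix, $\rho_t\ge\varepsilon^r$, and $\kappa_t(r)\ge\theta^8$. Resample $3\ell$ terms. The probability that the new sample is proper and violates one of the inequalities*
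$$\kappa_{t+1}(r+3\ell)\ge\theta^{54},\qquad\rho_{t+1}\ge\varepsilon^{r+3\ell+1} \tag{3.7}$$
*is at most $\lambda_\ell=(3\ell+4)(3/4)^{\ell-1}+8\theta^6$.*

**Proof.** We mark objects of the new sample by primes. Thus $v'=v+\Delta_v$ and $A'=A-pq^T/\pi$, where $\pi=p^Tv'\ge\rho_t/2$.

By Lemma 2.2, on a proper new sample, call $t+1$ has the same data $M_1,\dots,M_4,f$ as on the old sample. If this call is singular for $A$, it is singular for $A'$. Then the spaces do not grow, and (3.7) follows from (3.2).

Assume now that the call is nonsingular. Let $K$ and $T$ be the linear maps that send a right-hand side of (2.2), with the old matrix $A$, to the $x$-part and the $y$-part of the solution. The new solution $(x',y')$ solves the old system with right-hand side
$$f+\frac{q^Tx'}\pi M_2p+\frac{p^Ty'}\pi M_4q. \tag{3.8}$$
Note that $K$, $T$, and $p$ do not depend on the resampled terms.

*The first inequality.* By (3.8),
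$$x'\in\operatorname{span}\{Kf,\ KM_2p,\ KM_4q\}.$$
Map these three vectors into $G(A)$ by $x\mapsto(x,Ax)$, and add them to $X_t$ one at a time. For each of them, apply Lemma 3.3 with its own block of $\ell$ resampled terms, conditioning on the earlier blocks. The first two vectors are fixed. The third has the required form because $q$ is a fixed linear function of $g'-g$.

Except with probability $3(\ell+1)(3/4)^{\ell-1}+6\theta^6$, the resulting space $X^*$ satisfies $\kappa(X^*,J'_{r+3\ell})\ge\theta^{53}$.

Each vector of $X'_{t+1}$ has the form $(x,A'x)$ with $(x,Ax)\in X^*$. By (3.4), these two vectors differ by at most $\theta^{63}\|x\|$. This proves the first inequality.

*The second inequality.* Define a linear map $Q:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ by
$$Q(x,y)=T(M_3y-M_4x).$$
Since $T(M_3y+M_4A^Ty)=y$ for all $y$, we have
$$Q(-A^Ty,y)=y,\qquad TM_4q=\Delta_v-Q\Delta. \tag{3.9}$$

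Write $v'=y^0+ay'+e$, where $y^0\in Y_t$ and $\|e\|=\rho'_{t+1}$. Put $\varphi=p^Te/\pi$. Then $a\,p^Ty'/\pi=1-\varphi$. Apply $T$ to (3.8), multiply by $a$, and use (3.9). We obtain
$$(1-\varphi)Q\Delta+\varphi\Delta_v-e\ \in\ Z_0:=Y_t+\operatorname{span}\{v,\ Tf,\ TM_2p\}.$$
If $\|e\|\le\rho_t/4$, then $|\varphi|\le1/2$ and $\|\varphi\Delta_v\|\le\|e\|$. So in all cases
$$\rho'_{t+1}\ge\tfrac14\min\{\rho_t,\ \operatorname{dist}(Q\Delta,Z_0)\}. \tag{3.10}$$

Let $Z$ be spanned by $Z_0$, the vectors $Q\mathbf e_j$ with $j\in J_r$, and the image under $Q$ of the sum of the $3\ell$ old terms. This space does not depend on the resampling, and $\dim Z\le t+r+4\le m/10$. Moreover,
$$\operatorname{dist}(Q\Delta,Z_0)\ge\operatorname{dist}\Big(\sum_{i=r+1}^{r+3\ell}\varepsilon^i\xi'_i\,Q\mathbf e_{j'_i},\ Z\Big). \tag{3.11}$$

Call $j$ *good* if $\operatorname{dist}(Q\mathbf e_j,Z)\ge\theta^2$. There are at least $0.9m$ good indices. Otherwise some unit vector $y$ is orthogonal to $Z$ and to $Q\mathbf e_j$ for all good $j$. Then $|y^TQ\mathbf e_j|\le\theta^2$ for every $j$, and (3.9) gives the contradiction
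$$1=y^TQ(-A^Ty,y)\le\theta^2\cdot\sqrt{3m}\cdot2m<1.$$

By (II), some $j'_i$ is good, except with probability $(3/4)^{3\ell}$. Fix all the variables other than the corresponding $\xi'_i$. The right-hand side of (3.11) is then the norm of an affine function of $\xi'_i$, whose slope has norm at least $\theta^2\varepsilon^{r+3\ell}$. So it is at least $\theta^8\varepsilon^{r+3\ell}$, except with probability $2\theta^6$. Now (3.10) gives the second inequality.

The exceptional probabilities add up to at most $\lambda_\ell$. ∎

### 3.4 Main results

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $(c,A)$ be the random input of Section 3.1, and let $d\in\mathbb R^n$ be fixed with $\|d\|\le\varepsilon^R$. For every test with $k$ calls, the probabilities of accepting $(c,A)$ and $(c+d,A)$ differ by at most $C(k+1)/R$.*

**Proof.** We may assume $k\le R$. Put $\bar r_0=1$, and define for $t=1,\dots,k$
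$$r_t=\min\{r\in[\bar r_{t-1},R]: r\ge a_t,\ \kappa_t(r)\ge\theta^{54}\},$$
$$\bar r_t=\min\{r\in[r_t,R]:\kappa_t(r)\ge\theta^8\}.$$
Here $r$ is an integer, and the minimum of the empty set is $R$.

For $r<R$, each of the events $\{\bar r_t=r\}$ and $\{r_t\le r<\bar r_t\}$ is determined by the $(t,r)$-history and implies $(t,r)$-regularity. We estimate the two kinds of increments separately.

*The increments $r_{t+1}-\bar r_t$.* If $\bar r_t=r$ and (3.7) holds, then $r_{t+1}\le r+3\ell+2$. Apply Lemmas 3.2 and 3.4 to $\mathcal E=\{\bar r_t=r\}$, and sum over $r\le R-3\ell$. This gives
$$\Pr(r_{t+1}-\bar r_t>3\ell+2)\le\lambda_\ell+R\theta^{16}.$$
Therefore, for an absolute constant $C_1$,
$$\mathbb E(r_{t+1}-\bar r_t)\le5+3\sum_{\ell=1}^R(\lambda_\ell+R\theta^{16})\le C_1. \tag{3.12}$$

*The increments $\bar r_t-r_t$.* Let $D_t(r)$ be the determinant of the quadratic form $w\mapsto\|w_{J_r}\|^2$ in an orthonormal basis of $X_t$. Put $D_t(r)=1$ if $X_t=\{\mathbf 0\}$. This number is at most 1 and is nondecreasing in $r$.

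Call a pair $(t,r)$ *active* if $r_t\le r<\bar r_t$. Call it *successful* if, in addition, $D_t(r+1)\ge\theta^{-2}D_t(r)$.

For an active pair, some unit vector $w\in X_t$ has $\|w_{J_r}\|<\theta^8$. Suppose that $j=j_{r+1}$ is large for $w$. The determinant formula for an update of rank one gives
$$\frac{D_t(r+1)}{D_t(r)}=1+\max_{h\in X_t\setminus\{\mathbf 0\}}\frac{h_j^2}{\|h_{J_r}\|^2}\ge\frac{\theta^{14}}{\theta^{16}},$$
so the pair is successful. By (II), we can apply Lemma 3.2 with $\ell=1$ and $\lambda=3/4$. It yields
$$\Pr((t,r)\text{ is active})\le4\Pr((t,r)\text{ is successful})+4\theta^{16}. \tag{3.13}$$

The space $X_{t-1}$ has codimension at most 1 in $X_t$. If $r_t<R$, interlacing of eigenvalues gives
$$D_t(r_t)\ge\kappa_t(r_t)^2D_{t-1}(r_t)\ge\theta^{108}D_{t-1}(\bar r_{t-1}).$$
Once $r_t=R$, there are no further active pairs. Until then, the determinant starts at 1, is multiplied by at least $\theta^{108}$ at each call and by at least $\theta^{-2}$ at each success, and never exceeds 1. Hence there are at most $54k$ successful pairs. Summing (3.13), we get
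$$\mathbb E\sum_{t=1}^k(\bar r_t-r_t)\le216k+1. \tag{3.14}$$

*Conclusion.* By (3.12) and (3.14), $\mathbb E\,\bar r_k\le C_2(k+1)$ for an absolute constant $C_2$. So, except with probability $C_2(k+1)/R$, we have $\bar r_k<R$, and the sample is $(k,R-1)$-regular.

Condition on the chain and on $\xi_R$. Use the map $\Phi_1$ with $t=k$, $r=R-1$, and $g'=g+(d,\mathbf 0)$. With the tail $g'$, a uniform point of $\Omega$ gives the input $(c+d,A)$. If a generic regular point is accepted and its image is proper, then the image is accepted too. By Lemma 3.1 and (3.6),
$$\Pr((c+d,A)\text{ is accepted})\ge\Pr((c,A)\text{ is accepted})-\frac{C_2(k+1)}R-3\theta^{17}.$$
The same inequality holds for rejection. Since $3\theta^{17}\le1/R$, the theorem follows. ∎

**Corollary 3.1** *Let $\|d^1\|,\|d^2\|\le\varepsilon^R$. Suppose that, for every $(c,A)$ of Section 3.1 and $i=1,2$, a randomized algorithm run on $(c+d^i,A)$ returns $i$ with probability at least $2/3$ and makes at most $k$ calls in expectation. Then $k+1=\Omega(R)$, with an absolute constant.*

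**Proof.** Stop the algorithm after $\lceil100(k+1)\rceil$ calls, and also after a sufficiently large number of steps. It remains correct with probability at least $0.6$ under each of the two input distributions.

Fix its random numbers so that the probabilities of returning 1 differ by at least $0.2$. Add dummy calls where needed, and treat undefined operations as rejection. We obtain a test. Now apply Theorem 3.1 to $d^1$ and to $d^2$. ∎

We can now prove the lower bound for the MDP.

**Theorem 3.2** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in(0,1)$, $0<\sigma\le1$, and $0\le\delta<1$, and let $P^0$ be any substochastic $m\times2m$ matrix. If an algorithm in the model of Section 2.2 finds $\delta$-optimal solutions for the class $\mathcal M(P^0,\sigma)$ with $k$ calls, then*
$$k+1\ge c_0\min\Big\{m,\ \frac{\log(1/\delta)}{\log(1/\theta)}\Big\},\qquad\text{where }\ \theta=\frac{\gamma(1-\gamma)\sigma}{2m}.$$
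*For $\delta=0$ the bound is $c_0m$. This bound also holds for finding an optimal action in state $m$.*

**Proof.** Let $R$ be the largest integer with $R\le m/100$ and $\theta^{120(R+1)}\ge\delta$. If $R<2$ or $m<m_0$, the claim holds for a small enough $c_0$. Otherwise it suffices to prove $k+1=\Omega(R)$.

Put
$$P=(1-\sigma/2)P^0+(\theta/\gamma)U.$$
This matrix is substochastic, and each column of $P-P^0$ has 1-norm at most $\sigma$. The matrix $A=(I\,|\,I)-\gamma P$ has the form required in Section 2.5.

Take $c$ from (3.1), and let
$$d^1=\varepsilon^R\mathbf e_m,\qquad d^2=\varepsilon^R\mathbf e_{2m}.$$
These vectors penalize the two actions of state $m$, which the chain does not use. We have $\|c+d^i\|_\infty\le(1+\theta)/2+7m\varepsilon\le1$. So both instances belong to $\mathcal M(P^0,\sigma)$.

For every feasible $x$,
$$(c+d^1)^Tx=\mathbf 1^Tv+s^Tx+\varepsilon^Rx_m .$$
The chain has at most one index in each state. So some policy avoids both the chain and column $m$. By (2.1), its value is at most $\mathbf 1^Tv+\eta m/(1-\gamma)$.

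Since $s\ge\mathbf 0$ and $\delta\le\eta$, every $\delta$-optimal solution satisfies
$$x_m\le\varepsilon\Big(\frac m{1-\gamma}+1\Big)<\frac12 .$$
Then $x_{2m}>1/2$ by (2.1). For $c+d^2$ the two columns change roles. Thus a $\delta$-optimal solution, or an optimal action in state $m$, distinguishes the two cases. Corollary 3.1 completes the proof. ∎

**Remark.** Take $P^0=O$, $\sigma=1$, and $\gamma=\nu/2$ with $0<\nu\le1$. The entries of $\gamma P$ in the proof are then at most $\gamma/m$. Hence the nonzero components of every vertex lie in $[1,1/(1-\gamma)]\subseteq[1,1+\nu]$. So optimization takes $\Omega(n)$ calls even when *all* vertices belong to $(\{0\}\cup[1,1+\nu])^n$.

**Corollary 3.2** *Fix $\gamma\in(0,1)$, and consider MDPs with $m\ge2$ states and two actions per state in the model of Section 2.2.*

*(a) Howard's policy iteration solves them with a number of calls that is worst-case optimal up to a constant factor.*

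*(b) For every $P^0$, $\sigma\le1/m$, and $0<\delta<1$, the least number $k$ of calls needed to find $\delta$-optimal solutions for $\mathcal M(P^0,\sigma)$ satisfies*
$$k+1=\Theta\Big(\min\Big\{m,\ 1+\frac{\log(1/\delta)}{\log(1/\sigma)}\Big\}\Big).$$

**Proof.** (a) An iteration costs one call. Scherrer [16, Theorem 3] proved that, with $m$ states and $n$ actions in total, there are at most $(n-m)\lceil\frac1{1-\gamma}\log\frac1{1-\gamma}\rceil$ iterations. This is $O(m)$, and Theorem 3.2 gives $\Omega(m)$.

(b) Here $\log(1/\theta)=O(\log(1/\sigma))$. Combine Theorem 3.2 with Theorems 2.1(a) and 2.2. ∎

The objective function is not needed for the lower bound.

**Theorem 3.3** *Let $0<\nu\le1$, and consider systems in the standard form with $n=2m$ variables and $m+1$ equations. In the model of Section 2.2, it takes $\Omega(n)$ calls to distinguish the systems having a solution in $(\{0\}\cup[1,1+\nu])^n$ from those having no nonnegative solution. The constant does not depend on $\nu$.*

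**Proof.** Put $\theta=\nu/(8m)$ and $R=\lfloor m/100\rfloor$. Let $A^0$ be $(I\,|\,I)$ with its last column replaced by $\mathbf 1$. Write $A=(A_-\,|\,a)$, where $a\in[1-\theta,1]^m$. The subscript $-$ means that the last column or component is removed.

Let $\mu=1/(1-\theta)$ and $H=4m\eta/\nu$. With an input $(\tilde c,A)$ we associate the system
$$A_-x=\mu a,\qquad\tilde c_-^{\,T}x+Hx_0=\mu\tilde c_n,\qquad x\ge\mathbf 0,\ x_0\ge0. \tag{3.15}$$
One call for $A$ gives its right-hand side. By Lemma 2.1, each call for its coefficient matrix costs one call for $A$.

Let $\tilde c=c+\alpha\mathbf e_n$, with $c$ from (3.1). Given the first $m$ equations, the last one is equivalent to
$$s_-^Tx+Hx_0=\mu(s_n+\alpha).$$
Recall that $0\le s_n\le\eta$. For $\alpha=-2\eta$, the right-hand side is negative, so (3.15) is infeasible.

Now let $\alpha=(H+2m\eta)/\mu$. In each state choose a column of $A_-$ outside the chain. These columns form a matrix $I-\theta U_B$. Let $x_B=\mu(I-\theta U_B)^{-1}a$, and let the other components of $x$ be zero. The Neumann series shows that the components of $x_B$ lie between 1 and
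$$\frac\mu{1-m\theta}\le(1-\nu/8)^{-2}\le1+\nu.$$
Thus $0\le s_-^Tx\le2m\eta$, and the last equation gives
$$H\le Hx_0\le H+2m\eta+2\eta\le(1+\nu)H.$$
So (3.15) has a solution of the required form.

Both values of $\alpha$ satisfy $|\alpha|\le\eta/\theta\le\varepsilon^R$. The theorem follows from Corollary 3.1. ∎

## 4 Conclusions

For randomized real-number algorithms that access the coefficient matrix only through linear systems, the class considered by Chubanov requires $\Theta(n)$ calls. Up to a constant factor, this is the cost of reading the whole matrix. His two main examples lie at opposite extremes: a 0-1 optimal solution can be found with one call and unlimited computation, whereas the MDP with a fixed discount factor already requires a linear number of calls.

We determined the dependence on the accuracy when the transition probabilities are known up to an error of at most $1/m$. Without this information, and for a fixed discount factor, our lower bound is of order $\min\{m,\log(1/\delta)/\log m\}$, while value iteration needs $O(\log(m/\delta))$ calls. We have not closed this logarithmic gap.
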